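# Arm elimination at random probes in a bandit problem with covariates: exact adaptive regret rates

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the $l$-armed bandit problem with covariates in $[0,1]^d$ when the smoothness $\kappa$ and the margin exponent $\alpha\le d/\kappa$ are both unknown. Under self-similarity, Qian and Yang (2016) bound the regret at horizon $N$ by $l(N/l)^{(\kappa+d-\alpha\kappa)/(2\kappa+d)}$ times logarithmic factors. We show that this exponent is not the best possible when $\alpha\kappa>1$. One algorithm multiplies it by $(\kappa+1)/(\kappa+d)$ for $1<\alpha\kappa\le d$ and attains the minimax rate for $\alpha\kappa\le1$, with no logarithmic factor in either range. A matching lower bound shows that no rule with the second property can improve on the first. The algorithm needs only $N$, $l$ and $d$ as inputs, and the errors need only have bounded variance.

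**MSC 2020 subject classifications:** Primary 62G08; secondary 62L05.

**Keywords and phrases:** Contextual bandit, margin condition, self-similarity, cost of adaptation, regret bound.

## 1. Introduction

In a multi-armed bandit problem with covariates (MABC), a player repeatedly sees a covariate, chooses one of $l$ arms, and observes the reward of that arm alone. The covariate may describe a patient or a visitor to a web page. The aim is to keep small the cumulative regret, which is the reward lost relative to an oracle who knows the best arm for each covariate.

The problem goes back to Woodroofe (1979), and its nonparametric form to Yang and Zhu (2002). For mean rewards with known Hölder exponent $\kappa\le1$ and a margin condition with exponent $\alpha$, Rigollet and Zeevi (2010) and Perchet and Rigollet (2013) obtain the regret exponent

$$\zeta_0=\frac{\kappa+d-\alpha\kappa}{2\kappa+d}.$$

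The algorithm of the latter paper does not use $\alpha$. For this reason adaptation to the margin is usually regarded as free, unless the player is restricted to a few batches (Jiang and Ma, 2025).

Qian and Yang (2016) treat unknown $\kappa$. They combine the method of Lepski (1990) with a self-similarity condition of the kind used by Giné and Nickl (2010). For every $\alpha\le d/\kappa$, their Theorem 5.1 bounds the mean regret by

$$C\,l\,(N/l)^{\zeta_0}\,(\log l)^{1-\zeta_0}(\log N)^{c^*},\tag{1.1}$$

where $c^*$ grows with $d$. Gur, Momeni and Wager (2022) show that smoothness adaptation can fail without an extra condition. Under self-similarity, they allow smoother rewards and obtain a logarithmic power that does not grow with $d$. Cai, Cai and Li (2024) add covariate shift, and Ma and Cai (2026) treat single-index rewards. All these adaptive bounds contain logarithmic factors. To our knowledge, $\zeta_0$ is still the best exponent proved in the present model for a rule that does not know $\alpha$.

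The range $\alpha\kappa>1$ is special. If the covariate density is bounded below on the cube, one arm is then optimal everywhere (see Audibert and Tsybakov, 2005, and Gur, Momeni and Wager, 2022, who set this range aside). A player who is told that $\alpha\kappa>1$ can ignore the covariates. A player who is not told must check that no other arm is better on some small region, and the other arms may come arbitrarily close to the best one.

This article determines the cost of that check. Put

$$\zeta=\begin{cases}\zeta_0,&0<\alpha\kappa\le1,\\[2pt] \dfrac{\kappa+1}{\kappa+d}\,\zeta_0,&1<\alpha\kappa\le d.\end{cases}\tag{1.2}$$

We give an algorithm, probed arm elimination (PAE), with mean regret at most $Cl(N/l)^{\zeta}$. The bound holds under weaker distributional assumptions than (1.1), and $l$ may be as large as $N$ divided by a power of $\log N$. The main gain is the polynomial one in the second range. For example, if $\kappa=1$, $\alpha=2$ and $d=8$, the exponent falls from $7/10$ to $7/45$. In the first range, both logarithmic factors in (1.1) disappear and the bound is minimax. We also prove that a rule which is minimax at $\alpha=1/\kappa$ has worst-case regret at least of order $l(N/l)^\zeta$ throughout the second range. The jump in (1.2) is therefore a feature of the problem.

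Several ingredients are borrowed. Elimination on dyadic bins follows Even-Dar, Mannor and Mansour (2006) and Perchet and Rigollet (2013). Keeping a simple model until a test rejects it is a strategy from linear model selection (Foster, Krishnamurthy and Luo, 2019; Chatterji, Muthukumar and Bartlett, 2020). Finding a set of non-negligible measure by random sampling is familiar from infinitely-armed bandits (Berry et al., 1997). Our last step uses optimism on adaptive partitions (Slivkins, 2014), analyzed in the spirit of Audibert and Bubeck (2009). We use medians of means as in Bubeck, Cesa-Bianchi and Lugosi (2013). The second lower bound hides a perturbation in a suboptimal region, as Locatelli and Carpentier (2018), Hadiji (2019) and Gur, Momeni and Wager (2022) do for unknown smoothness. The new device is to run elimination only around a ranked list of random points, with more caution at points of earlier rank.

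Section 2 gives the setup, and sections 3 and 4 describe the algorithm and its smoothness selector. Section 5 states the regret bounds, which are discussed in section 6. All proofs are in Appendix A.

## 2. Problem setup

Let $l\ge2$, and let $(X_s,Y_{1,s},\dots,Y_{l,s})$, $s\ge1$, be independent vectors. Each $X_s$ has law $P_X$ on $[0,1]^d$, and $E(Y_{i,s}\mid X_s)=f_i(X_s)$. At time $s$, a possibly randomized rule $\eta$ uses $X_s$ and the past to choose an arm $I_s$, and then observes $Y_{I_s,s}$. Write $f^*=\max_if_i$ and $g_i=f^*-f_i$. The cumulative regret is

$$R_N(\eta)=\sum_{s=1}^Ng_{I_s}(X_s).$$

Throughout, $n=N/l$ and $L=\lceil\log_2N\rceil$. We write $\|\cdot\|$ for the sup-norm on $\mathbb R^d$ and $|A|$ for the volume of a set $A$.

**Assumption 2.1.** *$P_X$ has a density with values in $[\underline c,\overline c]$ on $[0,1]^d$, where $\underline c>0$.*

**Assumption 2.2.** *For all $i$ and $s$, $\operatorname{Var}(Y_{i,s}\mid X_s)\le\sigma^2$ and $g_i\le w$.*

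The variance bound is the second-moment case of the Bernstein condition in Qian and Yang (2016), whose constant also depends on $w$.

For $\kappa\in(0,1]$, let $\Sigma(\kappa,\rho)$ be the set of functions with $|f(x)-f(x')|\le\rho\|x-x'\|^\kappa$ for all $x,x'$. If every $f_i$ is in $\Sigma(\kappa,\rho)$, then every $g_i$ is in $\Sigma(\kappa,2\rho)$. Let $\Delta(x)$ be the smallest positive value among $g_1(x),\dots,g_l(x)$, and zero if there is none.

**Assumption 2.3.** *For some $\alpha\in(0,d/\kappa]$ and $c_0>0$, $P_X(0<\Delta\le t)\le c_0t^\alpha$ for all $t>0$.*

Requiring this only for small $t$ would merely change $c_0$. Ties between arms are allowed. We shall often use the consequence

$$\{0<g_i\le t\}\subseteq\{0<\Delta\le t\},\qquad|\{0<\Delta\le t\}|\le c_0t^\alpha/\underline c.\tag{2.1}$$

## 3. Algorithm

Let $\mathcal B_j$ be the partition of the cube into dyadic bins of side $2^{-j}$, and let $\mathcal B_j(x)$ be the bin containing $x$.

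A *$(k,m)$-estimate* $\hat f_i(B)$ uses $km$ rewards of arm $i$ with covariates in $B$. They are split into $k$ consecutive blocks of size $m$, and $\hat f_i(B)$ is a median of the block means. The estimate is *complete* once these rewards have been collected. No reward is used in two estimates.

The parameters below are specified in section 5. Ties are broken by the smallest index, and play stops at time $N$.

**Step 0.** Run the selector of section 4. It returns a smoothness estimate $\hat\kappa$, an arm $i_0$ called the *leader*, and a set $\mathcal C\ni i_0$ of *contenders*. Put $r_j=2^{-j\hat\kappa}$ and $m_j=\lceil r_j^{-2}\rceil$.

**Step 1.** Draw independent uniform points $\xi_1,\dots,\xi_M$ in the cube, called *probes*. A bin $B$ is *probed* if it contains a probe, and its *rank* is then $\nu(B)=\min\{m:\xi_m\in B\}$. Each of the stages $j=0,\dots,T$ is designated as a *testing* stage or a *screening* stage, and consists of Steps 1.1–1.3.

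> **Step 1.1.** Each probed $B\in\mathcal B_j$ inherits the active set $\mathcal S_{B'}$ of its parent $B'$; for $j=0$ it inherits all arms. Open a $(k(B),m_j)$-estimate on $B$ for each inherited arm. If $X_s$ falls in a bin with an incomplete estimate, pull an arm whose estimate there is incomplete. Otherwise pull $i_0$. Continue until all estimates are complete.
>
> **Step 1.2.** For each probed $B\in\mathcal B_j$, let $\mathcal S_B$ consist of the inherited arms with $\hat f_i(B)\ge\hat f_{i_0}(B)-2k(B)r_j$.
>
> **Step 1.3.** If this is a testing stage and one of its estimates satisfies $\hat f_i(B)>\hat f_{i_0}(B)+2k(B)r_j$, *reject* and go to Step 2.
>
> **Step 1.4.** After stage $T$, call $\xi_m$ *unresolved* if the active set of $\mathcal B_T(\xi_m)$ contains an arm outside $\mathcal C$. *Reject* if at least $L$ of $\xi_1,\dots,\xi_{M_1}$ are unresolved. Otherwise *accept*.

**Step 2.** Put $\mathcal S=\mathcal C$ after acceptance, and $\mathcal S=\{1,\dots,l\}$ otherwise. Associate a fresh $(k_j,m_j)$-estimate with every $i\in\mathcal S$, $j\ge0$ and $B\in\mathcal B_j$. At each remaining time $s$, do the following.

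> **Step 2.1.** For $i\in\mathcal S$, find the largest $j$ for which $\hat f_i(\mathcal B_j(X_s))$ is complete. Set $U_{i,s}(X_s)=\hat f_i(\mathcal B_j(X_s))+k_jr_j$, or $+\infty$ if there is no such $j$.
>
> **Step 2.2.** Pull the arm with the largest index $U_{i,s}(X_s)$. Assign the reward to the largest bin containing $X_s$ on which this arm's estimate is incomplete.

Step 1 asks whether the non-contenders can be discarded for good. At coarse levels nearly every bin is probed, and the step resembles ordinary binned elimination. At fine levels only a small random fraction of the bins is examined, which is the source of the polynomial saving. Step 1.3 detects a region where the leader is clearly beaten. Step 1.4 detects a larger region where a non-contender cannot be separated from the leader.

**Remark 3.1.** *The number $k(B)$ sets both the number of blocks and the width of the threshold. Once it exceeds a constant, the threshold dominates the bias and the noise, although their scales are unknown. In the costliest stages, most bins have bounded $k(B)$ and may make errors. Probes of earlier rank receive larger values of $k(B)$ and protect against large losses. They are too few to change the order of the cost.*

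## 4. Smoothness parameter selector

Define the largest oscillation at level $\tau$ by

$$\omega_\tau=\max_{i}\max_{B\in\mathcal B_\tau}\sup_{x,x'\in B}|f_i(x)-f_i(x')|.$$

**Assumption 4.1.** *Every $f_i$ is in $\Sigma(\kappa,\rho)$, and there are $\rho_1,\tau_0>0$ such that*

$$\omega_\tau\ge\rho_12^{-\tau\kappa}\quad\text{for all }\tau\ge\tau_0.\tag{4.1}$$

The sup-distance between a function and its bin averages is at most its largest oscillation on a bin. Hence Assumption 4.1 of Qian and Yang (2016) implies ours.

A *run at level $\tau$* computes an $(L,2^{4\tau})$-estimate for every arm on every bin of $\mathcal B_{2\tau}$. Arm 1 is pulled whenever the current bin needs no more rewards. This gives a histogram for each arm. Let $\hat\omega_\tau$ be $\omega_\tau$ computed from these histograms. The output of the run is $-\tau^{-1}\log_2\hat\omega_\tau$, truncated to $[1/\tau,1]$.

The selector makes two runs. The first is at level $\tau_1=1+\lfloor\sqrt{\log_2n}\rfloor$ and has output $\tilde\kappa$. The second is at level

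$$\tau_2=1+\Big\lfloor\frac{\tilde\kappa\log_2n}{8(d+2)^3}\Big\rfloor$$

and has output $\hat\kappa$. Let $\hat\mu_i$ be the integral of the second histogram of arm $i$, and set

$$i_0=\operatorname*{argmax}_i\hat\mu_i,\qquad\mathcal C=\{i:\hat\mu_i\ge\hat\mu_{i_0}-1/\tau_2\}.$$

Fix $\theta=(\underline c,\overline c,\sigma,w,c_0,\rho,\rho_1,\tau_0)$, and let $\mathcal P(\kappa,\alpha)$ be the class of problems satisfying Assumptions 2.1–2.3 and 4.1.

**Proposition 4.1.** *There are constants $a=a(\kappa,d)$ and $C=C(\kappa,d,\theta)$ such that the following holds on $\mathcal P(\kappa,\alpha)$ when $n\ge\max\{C,(\log N)^a\}$. The mean regret from Step 0 is at most $Cln^{\kappa/(d+2)^2}$. If Step 0 is run to completion, then with probability at least $1-2/N$,*

$$|\hat\kappa-\kappa|\le\frac C{\log n},\qquad\max_i\Big|\hat\mu_i-\int f_i(x)\,dx\Big|\le\frac1{4\tau_2}\le\frac C{\log n}.\tag{4.2}$$

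The first run removes the need for a known lower bound on $\kappa$. The selector of Qian and Yang (2016) subtracts a term of order $\log\log n/\log n$ to avoid overestimation, which produces the power of $\log N$ in (1.1). PAE tolerates an error of order $1/\log n$ in either direction, so no such correction is made.

## 5. Finite-time regret analysis

Given $\hat\kappa$, set $k_*=\lceil d/\hat\kappa\rceil+4$ and

$$J=\Big\lfloor\frac{\log_2n}{2\hat\kappa+d}\Big\rfloor,\qquad J_0=\Big\lfloor\frac{\hat\kappa+1}{\hat\kappa+d}J\Big\rfloor,\qquad W=\Big\lfloor\frac J{4(d+1)}\Big\rfloor,$$

$$T=J-k_*\lceil\log_2L\rceil,\qquad M=2^{J_0d},\qquad M_1=L^22^{2J-T}.$$

Stage $j$ is a screening stage if $|j-J_0|\le W$, and a testing stage otherwise. For a probed $B\in\mathcal B_j$, take

$$k(B)=\begin{cases}k_*+|j-J_0|+\lceil\log_2(M/\nu(B))\rceil&\text{in a screening stage},\\ L&\text{in a testing stage}.\end{cases}$$

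In Step 2, take $k_j=k_*+|J-j|$. Step 1 is run only if

$$W<J_0<T-W\quad\text{and}\quad M_1\le M.\tag{5.1}$$

Otherwise Step 2 starts at once with all arms, as always happens when $d=1$.

**Theorem 5.1.** *Let $\kappa\in(0,1]$ and $0<\alpha\le d/\kappa$, and let $\zeta$ be given by (1.2). There are constants $a=a(\kappa,\alpha,d)$ and $C=C(\kappa,\alpha,d,\theta)$ such that, for all $N\ge3$ and $2\le l\le N/(\log N)^a$,*

$$\sup_{\mathcal P(\kappa,\alpha)}ER_N(\mathrm{PAE})\le C\,l\,(N/l)^{\zeta}.$$

For the lower bounds, write $\delta_n=n^{-(\kappa+1)/(2\kappa+d)}$. At $\alpha=1/\kappa$, the bound of Theorem 5.1 equals $CN\delta_n$.

**Theorem 5.2.** *Suppose $\underline c\le1\le\overline c$, $\sigma\ge1$, $w\ge2$, $c_0\ge3^d+d$, $\rho\ge13$ and $\rho_1\le1$. There is $c=c(\kappa,\alpha,d)>0$ such that the following holds for all $2\le l\le N$ and every rule $\eta$.*

*(a) If $\alpha\kappa\le1$, then $\sup_{\mathcal P(\kappa,\alpha)}ER_N(\eta)\ge c\,l\,(N/l)^\zeta$.*

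*(b) If $1<\alpha\kappa\le d$ and $\delta_n\le\delta<4^{-d-1}$, then*

$$\sup_{\mathcal P(\kappa,1/\kappa)}ER_N(\eta)\le N\delta\quad\text{implies}\quad\sup_{\mathcal P(\kappa,\alpha)}ER_N(\eta)\ge c\,l\,\delta^{-\frac{\kappa+d-\alpha\kappa}{\kappa+d}}.$$

Take $\delta=K\delta_n$ in (b), with $K\ge1$ and $n$ large. A rule with regret at most $KN\delta_n$ at $\alpha=1/\kappa$ then has worst-case regret at least $cK^{-1}l(N/l)^\zeta$ for each $\alpha\in(1/\kappa,d/\kappa]$. This holds even if the rule knows $\kappa$ and $\theta$. Thus the order in Theorem 5.1 cannot be lowered at any $(\kappa,\alpha)$ without giving up the minimax rate at $(\kappa,1/\kappa)$. Taking $K$ to be a power of $\log N$ shows that, for fixed $l$, no rule satisfying (1.1) has an exponent below $\zeta$.

The problems used in the proof have uniform covariates and Gaussian errors. They also satisfy the original assumptions of Qian and Yang (2016).

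**Remark 5.1.** *The trade-off in (b) is also attained at $\delta\asymp\delta_n^\lambda$ for each fixed $\lambda\in(0,1)$. Replace $n$ by $n^\lambda$ in the parameters of Steps 0 and 1, and leave Step 2 unchanged. The analysis of the first two steps uses only $ln\le N$ and $n\ge(\log N)^a$, so it applies with $n^\lambda$ when $n^\lambda\ge(\log N)^a$. Lemmas A.3, A.5 and A.7 then bound the regret by $C(ln^\zeta+N\delta_n^\lambda)$ for $\alpha\kappa\le1$, and by $Cln^{\lambda\zeta}$ for $\alpha\kappa>1$.*

## 6. Discussion

The new exponent has a simple interpretation. A rule that is minimax at $\alpha=1/\kappa$ may lose $\delta_n$ per round. It may therefore overlook one bump of width $h$ and height $h^\kappa$ only if $h^{\kappa+d}\lesssim\delta_n$. Under margin exponent $\alpha$, such a bump could reverse the order of two arms in about $h^{\alpha\kappa-d}$ bins. Checking one arm in one of them costs regret of order $h^{-\kappa}$. The total, $lh^{\alpha\kappa-d-\kappa}$, is $ln^\zeta$ at the critical width. This width is of order $2^{-J_0}$, and for $d\ge2$ it is much larger than the estimation bandwidth $2^{-J}$.

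The rate in the second range is an optimal adaptive rate, and it is not the minimax rate for known $\alpha$. By Lemma A.6, each suboptimal arm then has an average gap bounded below. For bounded rewards, a standard covariate-free algorithm would thus have regret $O(l\log N)$. Theorem 5.2(b) shows that not knowing the margin has a polynomial cost even in fully sequential play.

Lemma A.6 uses the positivity of the density on the whole cube. Jiang and Ma (2025) give lower bounds for all $\alpha\le d/\kappa$ under a design condition imposed only on the support of $P_X$. That class is larger than ours, and we claim no improved exponent for it.

Condition (4.1) cannot be deleted from Theorem 5.1. Let $d=2$, and suppose that some rule satisfied the theorem without it. Its regret at smoothness $1/2$ and margin exponent $2$ would be $O(Nn^{-1/2})$. Lemma A.8, with $\beta=1/2$, $\kappa=1$ and $\alpha=2$, would then force regret of order at least $ln^{3/10}$ on $\mathcal P(1,2)$, where $\zeta=1/6$.

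We have not treated $\kappa>1$, or numbers of arms between $N/(\log N)^a$ and $N$. The constants in our proof also deteriorate as $\alpha$ decreases to $1/\kappa$ from above.

## Appendix A: Lemmas and proofs

Constants $C,c>0$ depend only on $(\kappa,\alpha,d,\theta)$ and may change from line to line. In the upper bounds we may assume that $n$ exceeds any given constant, since $R_N\le wln$.

The hypothesis on $l$ gives $L\le3n^{1/a}$. Finitely many times, we shall need a power of $L$ to be negligible against a positive power of $n$, with both powers depending only on $(\kappa,\alpha,d)$. We choose $a$ large enough for all these uses.

It is convenient to let Steps 0 and 1 run to completion, and Step 2 for $N$ further rounds. This can only increase the regret. On exceptional events we use $R_N\le wN$ instead.

For an estimate $\hat f_i(B)$, put $e_i(B)=\sup_{x\in B}|\hat f_i(B)-f_i(x)|$ if it is ever completed, and $e_i(B)=0$ otherwise.

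**Lemma A.1.** *For a $(k,m)$-estimate on $B\in\mathcal B_j$ and any $z>0$, conditionally on the history when the estimate is opened,*

$$P\big(e_i(B)>\rho2^{-j\kappa}+z\big)\le\Big(\frac{2\sigma}{z\sqrt m}\Big)^k.$$

*Proof.* A round is assigned to a block before its reward is seen. The sum of the errors in a block is therefore a martingale sum, with second moment at most $m\sigma^2$ given the history at the start of the block. Call a block bad if its mean error exceeds $z$ in absolute value. This has conditional probability at most $\pi=\min\{1,\sigma^2/(mz^2)\}$. The event in the lemma requires at least $k/2$ bad blocks. A union bound over sets of blocks, with successive conditioning, bounds its probability by $2^k\pi^{k/2}$. □

**Lemma A.2.** *The mean time until every bin of $\mathcal B_j$ has received $q$ covariates is at most $Cq(j+1)2^{jd}$.*

*Proof.* While $k$ bins are unvisited, the mean wait for a new one is at most $2^{jd}/(\underline ck)$. Sum over $k\le2^{jd}$ and repeat $q$ times. □

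### A.1. Proof of Proposition 4.1

Consider a run at a level $\tau$ with $2^{2\tau d}\le n$. Apply Lemma A.1 with $z=8\sigma2^{-2\tau}$. Except with probability $ln4^{-L}\le1/N$, every histogram is uniformly within $(\rho+8\sigma)2^{-2\tau\kappa}$ of its reward function. In that case

$$|\hat\omega_\tau-\omega_\tau|\le2(\rho+8\sigma)2^{-2\tau\kappa}.$$

For $\tau$ above a constant, Assumption 4.1 gives $\rho_1/2\le2^{\tau\kappa}\hat\omega_\tau\le2\rho$. The output is then within $C/\tau$ of $\kappa$. By Lemma A.2, the mean length of the run is at most $ClL\tau2^{(2d+4)\tau}$.

For large $n$, the first run thus has mean length $lLn^{o(1)}$, and it gives $\tilde\kappa\in[\kappa/2,2\kappa]$ with probability at least $1-1/N$. For such $\tilde\kappa$,

$$\tau_2\asymp\log n,\qquad2^{(2d+4)\tau_2}\le Cn^{\kappa/(2(d+2)^2)}.$$

Apply the first paragraph conditionally to the second run. Since $(\rho+8\sigma)2^{-2\tau_2\kappa}\le1/(4\tau_2)$ for large $n$, we obtain (4.2). Both mean lengths are at most $Cln^{\kappa/(d+2)^2}$, and failure of the first run adds at most $w$ to the mean regret. □

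### A.2. Proof of Theorem 5.1

Until the final paragraph of this subsection, we condition on an outcome of Step 0 satisfying (4.2). Put $D=d/\hat\kappa$ and $p=\alpha+2$. For large $n$,

$$r_j\asymp2^{-j\kappa}\ \ (0\le j\le J),\qquad2^J\asymp n^{\frac1{2\kappa+d}},\qquad M^{-1-\kappa/d}\asymp r_J2^{-J}\asymp\delta_n.\tag{A.1}$$

Also $|D-d/\kappa|\le1/2$, so $\alpha+3\le k_*\le d/\kappa+6$.

Choose a constant $C_1\ge\max\{1,4\sigma\}$ with $2\rho2^{-j\kappa}\le C_1r_j$ for all $j\le J$. By Lemma A.1, a $(k,m_j)$-estimate on $B\in\mathcal B_j$ satisfies

$$P(e_i(B)>z)\le\min\{1,(C_1r_j/z)^k\}.\tag{A.2}$$

This holds for all $z>0$ if $j\le J$, and for $z\ge C_1r_J$ if $j>J$.

We begin with Step 2. Write $g_{\mathcal S}=\min_{i\in\mathcal S}g_i$.

**Lemma A.3.** *For any fixed nonempty $\mathcal S$, the mean regret of $N$ rounds of Step 2 is at most $3N\,Eg_{\mathcal S}(X)+Cln^{\zeta_0}$.*

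*Proof.* Note that $Nr_J^{1+\alpha}\asymp ln^{\zeta_0}$. Put $G_s=g_{I_s}(X_s)$ and $t_0=6C_1r_J$. Three kinds of rounds are immediate. At most $lk_0\le Cl\log n$ rounds have an infinite index. Rounds with $G_s\le3g_{\mathcal S}(X_s)$ contribute at most $3NEg_{\mathcal S}(X)$. Rounds with $G_s\le t_0$ contribute at most $c_0Nt_0^{1+\alpha}$.

Every other round has $t<G_s\le2t$ for some $t=2^ut_0<w$, where $u\ge0$ is an integer. Let $i(x)$ be the best arm of $\mathcal S$ at $x$, and put $Z_s(x)=f_{i(x)}(x)-U_{i(x),s}(x)$. Since $I_s$ maximizes the index,

$$G_s\le g_{\mathcal S}(X_s)+Z_s(X_s)+\{U_{I_s,s}(X_s)-f_{I_s}(X_s)\}.$$

So one of the last two terms exceeds $t/3$.

*Underestimation.* For fixed $x$, the event $Z_s(x)>t/3$ requires $e_{i(x)}(\mathcal B_j(x))>k_jr_j+t/3$ for some $j$. By (A.2), its probability is at most

$$\sum_{j\ge0}\Big(\frac{C_1}{k_j}\Big)^{k_j-p}\Big(\frac{3C_1r_j}t\Big)^p\le C\Big(\frac{r_J}t\Big)^p,$$

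because $r_j\le2^{|J-j|}r_J$ and $k_j=k_*+|J-j|$. The function $Z_s$ is independent of $X_s$, and the round has $0<\Delta(X_s)\le2t$. These rounds therefore contribute at most $CNt^{1+\alpha}(r_J/t)^p$. The sum over $u$ is at most $CNr_J^{1+\alpha}$.

*Overestimation.* Fix $t$ and an arm $i$, and put $y_j=r_j/t$ and $q=D+3\le k_*$. Charge each round with $I_s=i$, $t<G_s\le2t$ and $U_{i,s}(X_s)-f_i(X_s)>t/3$ to the bin that supplied the index.

A bin $B\in\mathcal B_j$ is charged at most $2^dk_{j+1}m_{j+1}\le Ck_jr_j^{-2}$ times. It is charged only if $e_i(B)+k_jr_j>t/3$. Distinguishing the cases $k_jr_j>t/6$ and $k_jr_j\le t/6$, we see from (A.2) that this has probability at most $Ck_j^q\min\{1,y_j^q\}$.

A charged bin must also meet $\{t<g_i\le2t\}$. If $2\rho2^{-j\kappa}\le t/2$, such a bin lies in $\{0<g_i\le3t\}$, so there are at most $Ct^\alpha2^{jd}$ of them by (2.1). At coarser levels, their number is at most the number at the first level satisfying this inequality, which is at most $Ct^{\alpha-d/\kappa}$. By (4.2), $t^{-d/\kappa}\le Ct^{-D}$ for $t_0\le t\le w$. Since $2^{jd}=r_j^{-D}$, the number at every level is at most $Ct^{\alpha-D}\max\{1,y_j^{-D}\}$.

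Finally, $k_j\le C(1+u)(1+|\log y_j|)$, and $(y_j)$ is geometric. The mean regret of the charged rounds is thus at most

$$Ct^{\alpha-D-1}\sum_{j\ge0}k_j^{q+1}\min\{y_j,y_j^{-2}\}\le C(1+u)^{q+1}t^{\alpha-D-1}.$$

As $\alpha-D-1\le-1/2$, the sum over $u$ and $i$ is at most $Clr_J^{\alpha-D-1}$. This is at most $CNr_J^{1+\alpha}$, since $r_J^{-D-2}\le n$. □

For the analysis of Step 1, let $d\ge2$. The definitions give

$$J-J_0\ge4W,\qquad J_0\ge\frac Jd-1,\qquad J_0d-J\ge\frac{\hat\kappa(d-1)}{\hat\kappa+d}J-d,\qquad L^{k_*}\le2^{J-T}\le(2L)^{k_*}.$$

For large $a$ and $n$, it follows that (5.1) holds, so stages $0$ and $T$ are testing stages. Moreover,

$$2^W\ge n^c,\qquad n^cM_1\le M\le n,\qquad k_*\le k(B)\le CL.\tag{A.3}$$

Call an estimate in stage $j$ *accurate* if $e_i(B)\le k(B)r_j$. Let $\mathcal G$ be the event that all estimates in testing stages are accurate. For large $n$ we have $L\ge4C_1$, so (A.2) gives

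$$P(\mathcal G^c)\le2l2^{Jd}4^{-L}\le2/N.$$

Suppose that the estimates of $i$ and $i_0$ on $B\in\mathcal B_j$ are accurate, and let $x\in B$. Steps 1.2 and 1.3 then have the following properties.

1. If $f_i(x)\ge f_{i_0}(x)$, then $i\in\mathcal S_B$.
2. If $i\in\mathcal S_B$, then $g_i(x)\le g_{i_0}(x)+4k(B)r_j$.
3. In a testing stage, the pair $(i,B)$ causes rejection if $f_i(x)>f_{i_0}(x)+4Lr_j$. It does not cause rejection if $f_i(x)\le f_{i_0}(x)$.

Let $i^*(x)$ be the first optimal arm at $x$. Call $\xi_m$ *spoiled* if, in some screening stage $j$, the estimate of $i_0$ or of $i^*(\xi_m)$ on $\mathcal B_j(\xi_m)$ is inaccurate. On $\mathcal G$, property 1 shows that $i^*(\xi_m)$ is never eliminated from the bins containing an unspoiled probe $\xi_m$.

**Lemma A.4.** *For each $b\ge1$ there is a constant $C_b$ such that, given all the probes, $\xi_m$ is spoiled with probability at most $C_b(m/M)^b$.*

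*Proof.* In screening stage $j$, the bin $B=\mathcal B_j(\xi_m)$ has rank at most $m$. Hence $k(B)\ge|j-J_0|+\log_2(M/m)$. By (A.2), each of the two estimates is inaccurate with probability at most

$$(C_1/k(B))^{k(B)}\le C_b2^{-bk(B)}\le C_b2^{-|j-J_0|}(m/M)^b.$$

Sum over $j$. □

Let $R^{(1)}$ denote the regret of Step 1.

**Lemma A.5.** *If $\alpha\kappa\le1$, then $E(R^{(1)};\mathcal G)\le Cln^{\zeta_0}$ and $P(\text{accept})\,Eg_{\mathcal C}(X)\le C\delta_n$.*

*Proof.* Write $g=g_{i_0}$. For a testing stage $j$, let $\pi_j$ be the probability that Step 1.3 does not reject in stages $0,\dots,j$. We first show that

$$\pi_j\,E\big(g(X);\,g(X)>8Lr_j\big)\le C\delta_n.\tag{A.4}$$

Let $G=\max g$. We may assume that $G>8Lr_j$. Put $A=\{g>4Lr_j\}$ and $\mu=|A|$. The set $A$ contains all points of the cube within distance $(G/(4\rho))^{1/\kappa}$ of a maximizer of $g$. Since also $G\le w$, we get $G\le C\mu^{\kappa/d}$. The expectation in (A.4) is therefore at most $C\mu^{1+\kappa/d}$.

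Extend the probes to an infinite independent sequence, and let $m^*$ be the index of the first one in $A$. This index is geometric, with $E(m^*)^2\le2/\mu^2$. Suppose that $\mathcal G$ holds, that $m^*\le M$, and that $\xi_{m^*}$ is unspoiled. Then property 3 forces rejection by stage $j$. Markov's inequality and Lemma A.4 with $b=2$ give

$$\pi_j\le C\min\{1,(\mu M)^{-2}\}+2/N.$$

As $1+\kappa/d\le2$, the left side of (A.4) is at most $CM^{-1-\kappa/d}+C/N$. This proves (A.4) by (A.1).

*Regret of Step 1.* Stage 0 costs at most $wlL$. For $j\ge1$, let $j'$ be the last testing stage before $j$, and put $t=8Lr_{j'}$. On $\mathcal G$, property 2 shows that an arm pulled at $x$ in stage $j$ has gap at most $g(x)+t/2$. Its gap is hence at most

$$\Lambda_j(x)=2g(x)+t\,\mathbf 1\{0<\Delta(x)\le t\}.$$

By Lemma A.2 and (A.3), the mean length of stage $j$ is at most $C\pi_{j'}lL^22^{j(2\kappa+d)}$, where a stage that is not reached has length zero. Whether round $s$ belongs to stage $j$ is decided before $X_s$ is drawn. The mean regret of the stage on $\mathcal G$ is therefore at most its mean length times $E\Lambda_j(X)$.

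By (A.4) and the margin condition,

$$\pi_{j'}E\Lambda_j(X)\le C\delta_n+Ct^{1+\alpha}\le Ct^{1+\alpha},$$

where the last step uses $\alpha\kappa\le1$. Now $\kappa(1+\alpha)\le\kappa+1$ and $2\kappa+d\ge2(\kappa+1)$. So stage $j$ contributes at most

$$ClL^{3+\alpha}2^{j(2\kappa+d)-j'\kappa(1+\alpha)}\le Cln^{\zeta_0}L^{3+\alpha}\,2^{-(\kappa+1)(J-2j+j')}.$$

Over stages with $j'=j-1$, the last factor sums to at most $C2^{-(J-T)}\le CL^{-3-\alpha}$. The other stages have $j'=J_0-W-1$ and $j\le J_0+W+1$, so that $J-2j+j'\ge W-3$. For them the sum is at most $C2^{-W}$, which is at most $CL^{-3-\alpha}$ by (A.3). This proves the first claim.

*Loss after acceptance.* Let $V=\{g_{\mathcal C}>0\}$. Since $g_{\mathcal C}\le g$,

$$Eg_{\mathcal C}(X)\le E\big(g(X);\,g(X)>8Lr_T\big)+8\overline cLr_T|V|.$$

After multiplication by $P(\text{accept})\le\pi_T$, the first term is handled by (A.4).

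On $\mathcal G$, every unspoiled probe in $V$ that reaches Step 1.4 is unresolved. Let $H$ be the number of the first $M_1$ probes that lie in $V$. By Lemma A.4 and (A.3), with $b$ a large constant,

$$P(\text{accept})\le P(H<L)+C_bM_1(M_1/M)^b+2/N\le P(H<L)+C/n.$$

We have $|V|P(H<L)\le CL/M_1$. This is trivial if $M_1|V|\le2L$, and follows from Chebyshev's inequality otherwise. Consequently,

$$Lr_T|V|\,P(\text{accept})\le Cr_T2^{T-2J}+CL/n\le Cr_J2^{-J}+CL/n\le C\delta_n.$$

Here we used $\hat\kappa\le1$ and $\delta_n\ge n^{-1/2}$. □

The next lemma is a many-arm form of the no-crossing property mentioned in section 1.

**Lemma A.6.** *If $\alpha\kappa>1$, then each arm satisfies one of the following: either $g_i\equiv0$, or $g_i>0$ almost everywhere and $\int g_i(x)\,dx\ge c$. For large $n$, $\mathcal C=\{i:g_i\equiv0\}$.*

*Proof.* Let $Z=\{g_i=0\}$. For $v\in\mathbb R^d$, let $A_v$ be the set of $x$ such that $x$ and $x+v$ lie in the cube and exactly one of them lies in $Z$. The other point then lies in $\{0<g_i\le2\rho\|v\|^\kappa\}$, so $|A_v|\le C\|v\|^{\alpha\kappa}$ by (2.1). Cutting the segment from $x$ to $x+v$ into $k$ equal pieces gives

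$$|A_v|\le k|A_{v/k}|\le Ck^{1-\alpha\kappa}\|v\|^{\alpha\kappa}\to0\quad(k\to\infty).$$

Integrating over $v$ yields $|Z|(1-|Z|)=0$.

If $|Z|=1$, then $g_i\equiv0$ by continuity. If $|Z|=0$, then (2.1) shows that $g_i$ exceeds a fixed positive constant on at least half of the cube. The zero sets of the arms cover the cube, so some arm is of the first kind.

By (4.2), all arms of the first kind are contenders. Every contender has $\int g_i\le3/(2\tau_2)$, which is less than $c$ for large $n$. □

**Lemma A.7.** *If $1<\alpha\kappa\le d$, then $P(\text{reject})\le3/N$ and $E(R^{(1)};\mathcal G)\le Cln^\zeta$.*

*Proof.* By Lemma A.6, the leader is optimal everywhere. On $\mathcal G$, property 3 rules out rejection in Step 1.3. Also on $\mathcal G$, property 2 and Lemma A.6 show that every unresolved probe almost surely lies in $\{0<\Delta\le4Lr_T\}$. The volume $v$ of this set satisfies

$$M_1v\le CL^{2+\alpha}2^{(J-T)(1+\alpha\kappa)}2^{-J(\alpha\kappa-1)}\le1/2$$

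for large $a$ and $n$. The set contains $L$ of the first $M_1$ probes with probability at most $(M_1v)^L\le1/N$. This proves the first claim.

For the second claim, only arms $i\notin\mathcal C$ cause regret, and stage 0 costs at most $wlL$. Fix such an arm, a level $j<T$ and a bin $B\in\mathcal B_j$, and put $G_B=\sup_Bg_i$. If $B$ is probed, let $k^+(B)$ be the largest value of $k(\cdot)$ on $B$ and its probed children.

In stage $j+1$, arm $i$ is pulled in $B$ only if $B$ is probed and $i\in\mathcal S_B$. It is then pulled at most $Ck^+(B)r_j^{-2}$ times. Survival in Step 1.2 implies

$$G_B\le2k(B)r_j+e_i(B)+e_{i_0}(B).$$

So either $G_B\le4k(B)r_j$, or one of the two errors exceeds $G_B/4$. By (A.2) and $k(B)\ge p$, the probability of survival given the probes is at most $Ck(B)^p\min\{1,(r_j/G_B)^p\}$. The mean regret of arm $i$ in stage $j+1$ is therefore at most

$$Cr_j^{-2}\sum_{B\in\mathcal B_j}E\big(k^+(B)^{p+1};\,B\text{ probed}\big)\,G_B\min\{1,(r_j/G_B)^p\}.\tag{A.5}$$

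We bound the expectation first. The bin $B$ is probed with probability at most $v_j=\min\{1,M2^{-jd}\}$. If $|j-J_0|<W$, stages $j$ and $j+1$ are both screening stages. Then $k^+(B)\le k(B)+1$, because a child's rank is at least that of its parent. From $P(\nu(B)\le y)\le y2^{-jd}$ we get, for integers $u\ge0$,

$$P\big(B\text{ probed},\ \lceil\log_2(M/\nu(B))\rceil\ge u+d|j-J_0|\big)\le2^{1-u}v_j.$$

Together with (A.3), this bounds the expectation in (A.5) by $C\lambda_jv_j$, where

$$\lambda_j=\begin{cases}(1+|j-J_0|)^{p+1},&|j-J_0|<W,\\ L^{p+1},&|j-J_0|\ge W.\end{cases}$$

Next, $g_i>0$ almost everywhere, so by (2.1) at most $C2^{jd}t^\alpha$ bins have $G_B\le t$. Grouping the bins by the dyadic size of $G_B/r_j$, and using $p=\alpha+2$, gives

$$\sum_{B\in\mathcal B_j}G_B\min\{1,(r_j/G_B)^p\}\le C2^{jd}r_j^{1+\alpha}.$$

Put $\gamma=\kappa\min\{1,\alpha-1\}$, which is positive because $\alpha>1/\kappa\ge1$. Since $\kappa+d-\alpha\kappa\ge\kappa$, the quantity (A.5) is at most

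$$C\lambda_j2^{d\min\{j,J_0\}}2^{-j\kappa(\alpha-1)}\le C\lambda_j2^{-\gamma|j-J_0|}\,2^{J_0(\kappa+d-\alpha\kappa)}.$$

By (A.3) and the choice of $a$, $\sum_j\lambda_j2^{-\gamma|j-J_0|}\le C$. By (A.1), $2^{J_0(\kappa+d-\alpha\kappa)}\asymp n^\zeta$. Summing over the arms completes the proof. □

*Proof of Theorem 5.1.* In both ranges, $\zeta\ge\kappa/(d(d+2))$. By Proposition 4.1, Step 0 costs at most $Cln^\zeta$. Failure of (4.2) or of $\mathcal G$ contributes at most $4w$.

If $d=1$, then $\alpha\kappa\le1$ and Step 2 uses all arms, so Lemma A.3 applies with $g_{\mathcal S}=0$. If $d\ge2$ and $\alpha\kappa\le1$, Lemmas A.3 and A.5 bound the remaining regret by $Cln^{\zeta_0}+CN\delta_n\le Cln^{\zeta_0}$. If $\alpha\kappa>1$, Lemma A.7 bounds the regret of Step 1. Rejection then contributes at most $3w$, and after acceptance Step 2 has no regret by Lemma A.6. □

### A.3. Proof of Theorem 5.2

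All problems below have uniform covariates, standard normal errors, and mean rewards $f_i(x)=4x_1^\kappa+\phi_i(x)$ with $\phi_1\in\Sigma(\kappa,1)$. The average of $f_1$ over $\mathcal B_\tau(0)$ exceeds $f_1(0)$ by at least $(4/(1+\kappa)-1)2^{-\tau\kappa}\ge2^{-\tau\kappa}$. Thus (4.1) holds, and so does the self-similarity condition of Qian and Yang (2016).

We use one standard change of measure. Suppose that two problems differ only in arm $i$ on a bin $B$, and by at most $z$ there. Let $P_0$ and $P_1$ be the two laws of the history, and let $N_{i,B}$ count the pulls of $i$ in $B$. By the chain rule, $\mathrm{KL}(P_0,P_1)\le z^2E_0N_{i,B}/2$. Under both laws, $X_s$ is uniform and independent of the past. Pinsker's inequality therefore gives, for $K\subseteq B$,

$$P_1(X_s\in K,I_s=i)\le P_0(X_s\in K,I_s=i)+|K|\,\frac z2\sqrt{E_0N_{i,B}}.\tag{A.6}$$

*Proof of Theorem 5.2(a).* We use a many-arm version of the construction of Rigollet and Zeevi (2010). Let $h$ be the largest power of $1/2$ with $nh^{2\kappa+d}\le1/4$. Select $Q=\lceil h^{\alpha\kappa-d}\rceil$ dyadic bins of side $h$. For a selected bin $B$ with center $z_B$, put

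$$\psi_B(x)=(h/2-\|x-z_B\|)_+^\kappa.$$

Assign to each selected bin an independent, uniformly chosen arm. Let $\phi_i$ be the sum of the $\psi_B$ assigned to $i$. Then $\phi_i\in\Sigma(\kappa,1)$, and since $\alpha\kappa\le1$,

$$|\{0<\Delta\le t\}|\le Qh^d\min\{1,2dt^{1/\kappa}/h\}\le4d\,t^\alpha\le c_0t^\alpha.$$

So all these problems are in $\mathcal P(\kappa,\alpha)$.

Fix a selected bin $B$ and the assignments of the other bins, and let $P_0$ correspond to deleting $\psi_B$. Apply (A.6) with $z=h^\kappa$ and $K=\{\|x-z_B\|\le h/4\}$, and average over the arm assigned to $B$. Since $\sum_iE_0N_{i,B}=Nh^d$, Jensen's inequality shows that, given $X_s\in K$, the assigned arm is pulled with probability at most

$$\frac1l+\frac12\sqrt{nh^{2\kappa+d}}\le\frac34.$$

Any other arm loses at least $(h/4)^\kappa$ on $K$. The average regret is hence at least

$$\tfrac14QN(h/2)^d(h/4)^\kappa\ge cNh^{\kappa(1+\alpha)}\ge cln^{\zeta_0}.\qquad\square$$

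Part (b) is the case $\beta=\kappa$ of the following lemma. The case $\beta<\kappa$ is used in section 6.

**Lemma A.8.** *Let $\theta$ be as in Theorem 5.2. Suppose that $1/\alpha\le\beta\le\kappa\le d/\alpha$ and $n^{-(\beta+1)/(2\beta+d)}\le\delta<4^{-d-1}$. There are a problem in $\mathcal P(\kappa,\alpha)$ and a finite family of alternatives with the following properties.*

*(i) The alternatives have rewards in $\Sigma(\beta,\rho)$ and satisfy Assumptions 2.1–2.3 with margin exponent $1/\beta$. If $\beta=\kappa$, they belong to $\mathcal P(\kappa,1/\kappa)$.*

*(ii) A rule with mean regret at most $N\delta$ on every alternative has mean regret at least $cl\delta^{-(\beta+d-\alpha\beta)/(\beta+d)}$ on the first problem, where $c=c(\beta,\alpha,d)>0$.*

*Proof.* Let $h\le1$ be the smallest power of $1/2$ with $h^{\beta+d}>4^{d+1}\delta$. Then

$$4n^{-1/(2\beta+d)}\le h\le C\delta^{1/(\beta+d)}.\tag{A.7}$$

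Put $b=\lceil h^{\alpha\beta/d-1}\rceil$, so that $bh\le\min\{1,2h^{\alpha\beta/d}\}$, and define

$$g(x)=\max\{h^\beta,\ (\|x\|-bh)_+^\kappa\}.$$

The first problem has $\phi_1=0$ and $\phi_i=-g$ for $i\ge2$. The set $\{g\le t\}$ is empty for $t<h^\beta$. For $h^\beta\le t\le1$, its volume is at most $(bh+t^{1/\kappa})^d\le3^dt^\alpha$. This problem is therefore in $\mathcal P(\kappa,\alpha)$.

There is one alternative for each arm $i\ge2$ and each of the $b^d$ bins $B$ of side $h$ in $[0,bh]^d$. With $\chi(y)=\operatorname{sgn}(y)|y|^\beta$, it adds to $\phi_i$ the function

$$\psi_B(x)=h^\beta+\chi\big(\max\{h-4\|x-z_B\|,\,-h\}\big).$$

This function vanishes off $B$, takes values in $[0,2h^\beta]$, and belongs to $\Sigma(\beta,8)$. All rewards are thus in $\Sigma(\beta,13)$, and all gaps are at most 2.

Under the alternative, $\Delta=g$ off $B$, and $\Delta(x)=\big|h-4\|x-z_B\|\big|^\beta$ almost everywhere on $B$. For $t\le1$, it follows that

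$$|\{0<\Delta\le t\}|\le3^dt^\alpha+dt^{1/\beta}\le c_0t^{1/\beta}.$$

This proves (i).

Suppose that the mean regret on the first problem is less than $(l-1)b^dh^{-\beta}/16$. Each pull of an arm $i\ge2$ in $[0,bh]^d$ costs $h^\beta$. Some pair $(i,B)$ must then have $E_0N_{i,B}\le h^{-2\beta}/16$.

Let $K=\{\|x-z_B\|\le h/8\}$, which has volume $(h/4)^d$. By (A.7), $E_0N_{i,B}\le N|K|/4$. Summing (A.6) over $s$ with $z=2h^\beta$ shows that, under the corresponding alternative, arm $i$ is pulled in $K$ at most $N|K|/2$ times on average. Every other arm loses at least $(h/2)^\beta$ on $K$. The mean regret on this alternative is therefore at least

$$\tfrac12N(h/4)^d(h/2)^\beta\ge4^{-d-1}Nh^{\beta+d}>N\delta,$$

contrary to the hypothesis of (ii).

The mean regret on the first problem is thus at least $(l-1)b^dh^{-\beta}/16\ge lh^{-(\beta+d-\alpha\beta)}/32$. The upper bound on $h$ in (A.7) now gives (ii). □
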